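# Asymptotic Capacity Region of the Deletion/Substitution Broadcast Channel for Small and Comparable Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary broadcast channel in which one receiver suffers i.i.d. deletions with probability $p_d$ and the other suffers i.i.d. substitutions with probability $p_s$. We let both probabilities tend to zero, with their ratio bounded above and below. In this regime we find the leading term of the rate loss at every maximal point of the capacity region, with common and private messages. Either receiver served alone loses order $p_d\log(1/p_d)$ bits per symbol. Serving both is much cheaper: the sum capacity is $1-(1+o(1))\,p_d\log\log(1/p_d)$. The converse rests on an entropy inequality for a fixed number of deletions, obtained by interpolating between the two receivers through deletion/substitution channels. The matching code uses deliberate deletions to signal to the substitution receiver, and deliberate substitutions to signal to the deletion receiver.

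## I. Introduction

Receivers of one bit stream need not fail in the same way. A receiver with a poor clock loses bits, while one with a weak signal flips them. This paper asks how much information a single stream can deliver to two such receivers when errors are rare.

For one receiver, the coding theorem for synchronization errors is due to Dobrushin [2], and Gallager [3] gave an early achievable rate. Later work is surveyed in [4]. Kalai, Mitzenmacher and Sudan [5] and Kanoria and Montanari [6] proved that the deletion channel has capacity $1-(1+o(1))h(p_d)$ as $p_d\to0$, where $h$ is the binary entropy function.

Our starting point is the work of Kazemi and Duman [1]. They write the deletion/substitution channel as a deletion stage followed by a substitution stage, and arrive at the approximation
$$C\approx 1-h(p_d)-h(p_s).$$
In this formula the two kinds of error have the same price, and the prices add. We ask what happens when the two stages are placed side by side, each feeding its own receiver.

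This is a broadcast channel in the sense of Cover [7]. For memoryless broadcast channels, the standard tools are Marton's inner bound [8], [9], which is not tight in general [11], and the outer bounds of Körner–Marton [8] and Nair–El Gamal [12]. Closest to our question, Geng, Nair, Shamai and Wang [13] pair a binary symmetric channel (BSC) with an arbitrary memoryless binary-input symmetric channel. They show that superposition coding is optimal, and that time division is optimal when the two capacities are equal. We know of no earlier result with a deletion receiver. Time division, and any scheme in which one receiver decodes all messages, cannot exceed the larger single-user capacity. For comparable $p_d$ and $p_s$, these schemes lose order $p_d\log(1/p_d)$.

We show that almost all of this loss can be avoided. If $p_d\to0$ with $p_s/p_d$ bounded above and below, the sum capacity is
$$C_{\rm sum}=1-p_d\log\log\frac1{p_d}+O\Big(p_d\log\log\log\frac1{p_d}\Big).\tag{1}$$
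More generally, let $R_0$ be the common rate, and let $R_s$ and $R_d$ be the private rates of the substitution and deletion receivers. In the same regime, every maximal point of the capacity region satisfies $1-R_0-R_s-R_d=(1+o(1))L$, where
$$L=\max\Big\{p_d\log\log\frac1{p_d},\ \ p_d\log\frac1{R_s+p_d},\ \ p_s\log\frac1{R_d+p_s}\Big\}.\tag{2}$$

The following heuristic explains (1). Suppose the transmitter itself deletes a fraction $\epsilon\gg p_d$ of a reference string. A channel deletion then hides among the deliberate ones, and costs about $\log(1/\epsilon)$ bits instead of $\log(1/p_d)$. The deliberate deletions waste no rate, because the substitution receiver can read their positions. Deliberate substitutions play the same role in the other direction. However, *moving a deletion into the next run changes exactly one bit*. The substitution receiver therefore misreads some deliberate deletions, at a cost of about $\epsilon h(p_s)$. The total cost is smallest near $\epsilon=1/\log(1/p_d)$.

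Our converse shows that no code escapes this tradeoff. It shares with [1], [5] the idea of charging the code for what the output reveals about the deletion pattern, but it does not use their bounds. Our code is a Marton code on long blocks. It keeps synchronization by adding a sparse string to a reference string, as in the watermark codes of Davey and MacKay [15]. Here the reference and its timing also carry information.

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. For a string $x$, we write $|x|$ for its length, $x^{(j)}$ for $x$ with bit $j$ deleted, and $x\oplus e_j$ for $x$ with bit $j$ flipped. A run is a maximal interval of equal bits. The inverse $h^{-1}$ takes values in $[0,1/2]$, and $x*y=x(1-y)+y(1-x)$.

## II. System Model

The transmitter has independent uniform messages $M_0,M_s,M_d$, drawn from sets of sizes $\lfloor2^{nR_0}\rfloor,\lfloor2^{nR_s}\rfloor,\lfloor2^{nR_d}\rfloor$. It maps them to a codeword $X\in\{0,1\}^n$.

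- The *substitution receiver* sees $Y$, obtained by flipping each bit of $X$ independently with probability $p_s$. It must decode $(M_0,M_s)$.
- The *deletion receiver* sees $Z$, obtained by deleting each bit of $X$ independently with probability $p_d$. It must decode $(M_0,M_d)$.

A rate triple is achievable if the average error probability tends to zero along some sequence of codes with $n\to\infty$. The capacity region $\mathcal C$ is the closure of the set of achievable triples. We write $R=R_0+R_s+R_d$ and $C_{\rm sum}=\max_{\mathcal C}R$.

**Standing assumption.** A constant $K\ge1$ is fixed, we have $1/K\le p_s/p_d\le K$, and $p_d>0$ is sufficiently small in terms of $K$.

Constants in $O(\cdot)$ depend only on $K$. Block lengths tend to infinity with $p_d$ and $p_s$ fixed. We put $\Lambda=\log\log(1/p_d)$.

## III. An Entropy Inequality for a Fixed Number of Deletions

We first show that one deletion produces much entropy whenever it can be roughly located from the output. We then give two ways to locate it, and apply them to many deletions.

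Let $V$ be a finite random variable and $T$ a random string in $\{0,1\}^m$. Let $J$ be uniform on $[m]$ and independent of $(V,T)$. Put
$$T'=T^{(J)},\qquad \Delta=H(T'|V)-H(T|V).$$
Since $H(T'|V,J)\ge H(T|V)-1$, we always have
$$\Delta+1\ge I(J;V,T')\ge0.\tag{3}$$
Let $J^*$ be the last position of the run of $T$ containing $J$, so that $T'=T^{(J^*)}$.

In Lemmas 1–3, $g\ge8$ is an integer and we assume
$$m\ge g^2,\qquad H(T)\ge m(1-1/g).\tag{4}$$
Let $\mathcal G$ be the event that $J\le m-m/g-g$ and $J^*<J+g$.

**Lemma 1.** Let $F\subseteq[m-1]$ be a function of $(V,T')$. Suppose that $\mathbb E|F|\le\eta m$ with $0<\eta\le1/g$, and that $\Pr[\mathcal G,\ J^*\notin F]\le1/g$. Then
$$\Delta\ge\Big(1-\frac7g\Big)\log\frac1{g\eta}-2.\tag{5}$$

*Proof.* For $j\le m-g$, let $\pi_j$ be the probability that $T$ is constant on the window $[j,j+g]$. The entropy of this window is at most $1+\pi_j+(1-\pi_j)(g+1)$. It thus falls short of $g+1$ by at least $g\pi_j-1$.

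Windows whose starting points are congruent modulo $g+1$ are disjoint, so by (4) their shortfalls total at most $m/g$. Summing over the residue classes gives $\sum_j\pi_j\le3m/g$. Also $\Pr[J>m-m/g-g]\le3/g$. Hence $\Pr[\mathcal G]\ge1-6/g$.

The event that $F$ meets $[J,J+g)$ therefore has probability $x\ge1-7/g$. If $J$ were independent of $(V,T')$, it would have probability $y\le g\eta$. Data processing for relative entropy gives $I(J;V,T')\ge x\log(1/y)-1$. Now apply (3). ∎

If the string is predictable, a deletion leaves a prediction error behind.

**Lemma 2.** If $H(T'|V)\le\eta m$ with $0<\eta\le g^{-3}$, then (5) holds.

*Proof.* Predict each $T'_j$ from $V$ and $T'_1,\dots,T'_{j-1}$ by the maximum a posteriori rule. Let $F$ be the set of positions where the prediction is wrong. Since $\min\{x,1-x\}\le h(x)$, the chain rule gives $\mathbb E|F|\le\eta m$.

Apply the same prediction rules to $T$, and let $F_0$ be the set of wrong positions $j\le m-m/g$. For such $j$, the event $J>j$ has probability at least $1/g$ and is independent of $(V,T)$. On this event $T$ and $T'$ agree through position $j$. Thus $\mathbb E|F_0|\le g\eta m$, and $F_0$ meets $[J,J+g)$ with probability at most $g^2\eta\le1/g$.

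Suppose it does not, and that $\mathcal G$ holds. Then $T_{J^*}$ is predicted correctly. The string $T'$ has the same first $J^*-1$ bits as $T$, but $T'_{J^*}=T_{J^*+1}\ne T_{J^*}$. So $J^*\in F$, and Lemma 1 applies. ∎

The next lemma links deletions to substitutions. A deletion that produces little entropy leaves behind a bit that can be flipped without making the string much less likely. Let $Q(\cdot|v)$ be the law of $T'$ given $V=v$. For $\lambda>0$, define
$$F_\lambda=\big\{j\in[m-1]:\ Q(T'\oplus e_j|V)\ge2^{-\lambda/2}\,Q(T'|V)\big\}.$$

**Lemma 3.** Suppose that $\Delta\le g$, $\lambda\ge7g^3$, and $\mathbb E|F_\lambda|\le\eta m$ with $0<\eta\le1/g$. Then (5) holds.

*Proof.* Let $P(\cdot|v)$ be the law of $T$ given $V=v$, and put
$$r_j=\log\frac{P(T|V)}{Q(T^{(j)}|V)}.$$
Then $\frac1m\sum_j\mathbb Er_j=\Delta$. Each string of length $m-1$ arises from exactly two strings by deleting position $j$, so $\mathbb E2^{-r_j}\le2$. Using $|r|\le r+2\cdot2^{-r}$, we obtain
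$$\frac1m\sum_j\mathbb E|r_j|\le g+4.$$
By Markov's inequality, the probability that $|r_j|>\lambda/4$ for some $j\in[J,J+g]\cap[m]$ is at most $4(g+1)(g+4)/\lambda\le1/g$.

Suppose there is no such $j$, and that $\mathcal G$ holds. Since $T_{J^*}\ne T_{J^*+1}$, we have $T'\oplus e_{J^*}=T^{(J^*+1)}$. Consequently
$$\log\frac{Q(T'|V)}{Q(T'\oplus e_{J^*}|V)}=r_{J^*+1}-r_{J^*}\le\frac\lambda2 .$$
So $J^*\in F_\lambda$, and Lemma 1 applies. ∎

We now interpolate between the receivers. Take any pair $(V,X)$ with $X\in\{0,1\}^n$. Let $T_{t,q}$ be obtained from $X$ by deleting a uniformly random set of $t$ positions and then applying a BSC with crossover probability $q\le1/2$. Define
$$\Phi(t,q)=H(T_{t,q}|V)-(n-t)h(q)+t .$$
If $T=T_{t,q}$, then $(V,T')$ has the law of $(V,T_{t+1,q})$. By (3),
$$\Phi(t+1,q)-\Phi(t,q)=\Delta+1+h(q)\ge0.\tag{6}$$
Moreover, $\Phi(t,q)-t$ is the mutual information across the BSC given $V$. Hence $\Phi$ is nondecreasing in $t$ and nonincreasing in $q$.

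**Lemma 4.** Let $T=T_{t,q}$ with $0<q<1/2$, and let $\lambda=\log\frac{1-q}q$. Then
$$\mathbb E|F_\lambda|\le-\frac2\lambda\,\partial_q\Phi(t+1,q)+4qn .$$

*Proof.* Put $\rho_j=\log[Q(T'|V)/Q(T'\oplus e_j|V)]$. Since $Q$ is the output law of a BSC, we have $\rho_j\le\lambda$ and
$$(1-2q)\,\partial_qQ(z|v)=\sum_j\big[Q(z\oplus e_j|v)-Q(z|v)\big].$$
This gives the standard identity $(1-2q)\,\partial_qH(T'|V)=\sum_j\mathbb E\rho_j$. As $h'(q)=\lambda$, it follows that
$$\sum_j\mathbb E(\lambda-\rho_j)=-(1-2q)\,\partial_q\Phi(t+1,q)+2q\lambda(n-t-1).$$
Each $\lambda-\rho_j$ is nonnegative, and is at least $\lambda/2$ when $j\in F_\lambda$. ∎

**Theorem 1.** Under the standing assumption, suppose that $H(X)\ge n(1-\sqrt{p_d})$ and $H(X|V)\le nR_s$. Put
$$t_0=\lfloor p_dn\rfloor,\qquad a=\max\Big\{\Lambda,\ \log\frac1{R_s+p_d}\Big\}.$$
Then, for $n$ sufficiently large in terms of $p_d$,
$$\Omega:=\Phi(t_0,0)-\Phi(0,p_s)\ge t_0\big(a-O(\log a)\big).$$

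*Proof.* We may assume $\Omega\le at_0$. Let $g=\lceil a\rceil\le\log(1/p_d)+1$. For $t<t_0$ and $m=n-t$, we have $H(T_{t,q})\ge H(X)-t\ge m-n\sqrt{p_d}$. So (4) holds for $T=T_{t,q}$. By monotonicity, any two values of $\Phi$ on $\{0,\dots,t_0\}\times[0,p_s]$ differ by at most $\Omega$.

*Case 1: $R_s+p_d=2^{-a}$.* By (6), there is a $t<t_0$ for which $T=T_{t,0}$ has $\Delta\le\Omega/t_0$. For this $t$,
$$H(T'|V)\le nR_s+\log\binom n{t+1}\le n\big(R_s+h(p_d)\big)\le2(a+3)2^{-a}m .$$
Since $a\ge\Lambda$ is large, Lemma 2 applies and gives $\Omega/t_0\ge a-O(\log a)$.

*Case 2: $a=\Lambda$.* Choose $(t,q)$ uniformly from $\{0,\dots,t_0-1\}\times(0,p_s)$. The quantities
$$\xi_1=\Phi(t+1,q)-\Phi(t,q),\qquad \xi_2=-\partial_q\Phi(t+1,q)$$
are nonnegative. Their means are at most $\Omega/t_0$ and $\Omega/p_s\le Kan$, respectively. So at some point $(t,q)$,
$$\xi_1+\frac{\xi_2}{Kan}\le\frac\Omega{t_0}+1 .$$
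At this point, (6) gives $\Delta\le\Omega/t_0\le g$, and we also have $\xi_2\le Ka(a+1)n$. Furthermore,
$$\lambda=\log\frac{1-q}q\ge\frac12\log\frac1{p_d}=2^{a-1}\ge7g^3 .$$
Lemma 4 gives $\mathbb E|F_\lambda|\le O(a^22^{-a})\,m$. Lemma 3 then gives $\Omega/t_0\ge\Delta\ge a-O(\log a)$. ∎

## IV. Outer Bound for I.I.D. Deletions

We pass to a random number of deletions by concentration. The rate inequalities below are multi-letter forms of the sum-rate bounds in [8], [12].

**Theorem 2.** Under the standing assumption, every triple in $\mathcal C$ satisfies
$$R\le1-L+O\big(p_d\log(L/p_d)\big),$$
where $L$ is given by (2).

*Proof.* By continuity it suffices to treat achievable triples. Since $L=O(p_d\log(1/p_d))$, we may assume $R>1-\sqrt{p_d}/2$. All messages can be decoded from $X$ by simulating the two channels. Fano's inequality thus gives $H(X)\ge n(1-\sqrt{p_d})$ for large $n$.

Suppose first that $L$ equals one of the first two terms of (2), so that $L=p_da$. Take $V=(M_0,M_d)$, for which $H(X|V)\le nR_s$. By Fano's inequality,
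$$
\begin{aligned}
n(R_0+R_d)&\le I(V;Z)+o(n)\le n-H(Z|V)+o(n),\\
nR_s&\le I(X;Y|V)+o(n)=\Phi(0,p_s)+o(n).
\end{aligned}
$$
The number $\tau$ of deletions is independent of $(V,X)$, and $\mathbb E|\tau-t_0|=O(\sqrt n)$. Consecutive values of $H(T_{t,0}|V)$ differ by at most $\log n$. Therefore
$$H(Z|V)\ge H(Z|V,\tau)\ge\Phi(t_0,0)-t_0-o(n).$$
Adding the rate inequalities gives $nR\le n+t_0-\Omega+o(n)$. Theorem 1 completes this case.

Suppose now that $L=p_s\log(1/y)$ with $y=R_d+p_s$. Then $y\le2^{-\Lambda/K}$ is small. Take $U=(M_0,M_s)$. Fano's inequality gives
$$n(R_0+R_s)\le n-H(Y|U)+o(n),\qquad H(X|U)\ge nR_d-o(n).$$
Mrs. Gerber's lemma [14] states that $H(Y|U)\ge n\,h\big(p_s*h^{-1}(H(X|U)/n)\big)$. Put $x=h^{-1}(R_d)\le R_d/2$. By concavity of $h$,
$$1-R\ge h(x*p_s)-h(x)\ge p_s(1-2x)\,h'(x*p_s)\ge p_s(1-y)\log\frac{1-y}y .$$
The last expression is $L-O(p_d)$. ∎

## V. Signaling with Deliberate Deletions and Substitutions

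We use Marton's inner bound with a common message.

**Lemma 5** ([8], [9]; see [10, Eqs. (1)–(4)])**.** Consider a discrete memoryless broadcast channel and finite random variables $(U,V,W)\to X\to(Y,Z)$. The capacity region contains every nonnegative triple satisfying
$$
\begin{aligned}
R_0&\le\min\{I(W;Y),I(W;Z)\},\\
R_0+R_s&\le I(U,W;Y),\\
R_0+R_d&\le I(V,W;Z),\\
R&\le\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{aligned}
$$

We construct $(U,V,W,X)$ on a long block, at first allowing $X$ to have random length. Fix
$$\ell=\lceil32\Lambda\rceil,\qquad 0\le\sigma\le\frac18,\qquad 0\le\epsilon\le\epsilon_0:=\frac1{\ell\log(1/p_d)},$$
and let $m=k\ell$ with $k$ large.

A *configuration* is a triple $\omega=(S,N,B)$ of strings in $\{0,1\}^m$. We draw the three independently: the reference $S$ is uniform, $N$ is i.i.d. Bernoulli$(\sigma)$, and $B$ is i.i.d. Bernoulli$(\epsilon)$. Put $V=S\oplus N$. Obtain $X$ by deleting from $V$ the positions at which $B$ equals 1.

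Divide $[m]$ into $k$ consecutive *cells* of length $\ell$. For cell $b$, let $S_b$ and $V_b$ be the corresponding substrings. Let $X_b$ be what survives of $V_b$, and let $D_b=\ell-|X_b|$.

**Definition.** A word of length at least $\ell-1$ *fits* cell $b$ if it differs from $S_b$ in at most $(\ell-1)/4$ of the first $\ell-1$ positions. A cell $b$ with $1<b<k$ is *late* if $(D_{b-1},D_b,D_{b+1})=(0,1,0)$ and $X_b$ fits cell $b$.

A late cell holds a deletion that the comparison with $S_b$ fails to notice. For each late $b$, move the first bit of $X_{b+1}$ to the end of $X_b$. Call the resulting words $\hat X_1,\dots,\hat X_k$ the *pieces*. They have length at most $\ell$, and their concatenation is $X$. Define two sequences of labels.

- Put $\Gamma_b=\star$ if $\hat X_b$ has length $\ell$ and fits cell $b$, or has length $\ell-1$ and does not fit it. Otherwise put $\Gamma_b=|\hat X_b|$.
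- Put $U_b=\hat X_b$ if $\hat X_b$ or $\hat X_{b+1}$ (when it exists) is shorter than $\ell$. Otherwise put $U_b=\star$.

Finally, let $U=(U_b)_b$, $\Gamma=(\Gamma_b)_b$ and $W=(S,\Gamma)$. Thus $U$ records $X$ near the deliberate deletions, and $\Gamma$ lists the exceptions to a simple synchronization rule.

**Lemma 6.** The following hold for every configuration.

(a) The pair $(X,W)$ determines the pieces, and hence $U$.

(b) If $U_b=\star$, then $D_b=0$ and $\hat X_b=V_b$. Hence $(U,V)$ determines $X$.

(c) If $D_b>0$, then $X_b$ is a prefix of $\hat X_b$. At most $2\sum_bD_b$ cells have $U_b\ne\star$.

*Proof.* (a) Cut $X$ from left to right. If $\Gamma_b\ne\star$, it gives the length of the next piece. Otherwise this length is $\ell$ if the next $\ell-1$ bits fit cell $b$, and $\ell-1$ if they do not.

(b) Cell $b$ is not late, since that would force $|\hat X_{b+1}|=\ell-1$. So $\hat X_b$ is a substring of $X_b$ of length $\ell$.

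(c) If $D_b>0$, then cell $b-1$ is not late. For the count, note that $\sum_b(\ell-|\hat X_b|)=\sum_bD_b$, and that each short piece accounts for at most two labels. ∎

Next we describe the channel errors. Let $A^s$ and $A^d$ be i.i.d. Bernoulli$(p_s)$ and Bernoulli$(p_d)$ strings of length $m$, independent of each other and of $\omega$. Bit $i$ of $X$ is flipped in $Y$ if $A^s_i=1$, and is deleted in $Z$ if $A^d_i=1$. Entries beyond $|X|$ are unused.

Trace each error back to its position in $V$. Then $Y$ is the string produced by a configuration $\omega^s=(S,N^s,B)$, and $Z$ is the string produced by a configuration $\omega^d=(S,N,B^d)$. Denote their labels by $(\Gamma^s,U^s)$ and $(\Gamma^d,U^d)$.

**Lemma 7.** For each of the pairs $(\Gamma,\Gamma^s)$, $(U,U^s)$ and $(\Gamma,\Gamma^d)$, the entropy of either member given the other is $O(p_d)m$ for large $m$.

*Proof.* Call cell $b$ *tame* if $V_b$ fits it even after any one bit is flipped, and $V_b$ with its first bit removed does not fit it. The two relevant numbers of disagreements are binomial, with parameters $(\ell-1,\sigma)$ and $(\ell-1,1/2)$. The second claim holds because the modulo-2 sums of adjacent bits of $S$ are i.i.d. uniform and independent of $N$. By Hoeffding's inequality, a cell fails to be tame with probability $O(e^{-\ell/32})=O(1/\log(1/p_d))$.

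Fix $3\le b\le k-2$. The labels $\Gamma_b$ and $U_b$ depend only on cells $b-2,\dots,b+2$. Call this window *quiet* if, in $\omega$, its cells are tame and contain no deletion. Since $\epsilon\le\epsilon_0$, it fails to be quiet with probability $O(1/\log(1/p_d))$.

In a quiet window $\Gamma_b=U_b=\star$, and a single substitution changes neither label. A single deletion also leaves $\Gamma_b=\star$, as the following cases show.

- If the deletion falls in cell $b$ and the surviving word fits, the cell becomes late. Its piece then has length $\ell$ and fits.
- If it falls in cell $b$ and the surviving word does not fit, the piece has length $\ell-1$ and does not fit.
- If it makes cell $b-1$ late, piece $b$ is $V_b$ without its first bit, which does not fit.
- In all other cases, piece $b$ remains $V_b$.

So, in each of the three pairs, a disagreement at index $b$ requires two channel errors in the window, or one channel error in a window that is not quiet. This has probability at most $\pi=c\,p_d\ell/\log(1/p_d)$, for a constant $c=c(K)$.

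A label takes at most $2^{\ell+1}$ values. By Fano's inequality, index $b$ contributes at most $h(\pi)+\pi(\ell+1)=O(p_d\ell)$ to either conditional entropy. Sum over $b$. The four boundary indices add only $O(\ell)$. ∎

Put
$$\alpha_s=p_s\log\frac1{\sigma+p_s},\qquad \alpha_d=p_d\log\frac1{\epsilon+p_d}.$$
Write $f\lesssim f'$ if $f\le f'+O(p_d\log\Lambda)m$ for large $m$, and $f\simeq f'$ if this holds in both directions.

**Lemma 8.** We have
$$H(U|Y,W)\lesssim0,\tag{7}$$
$$H(Y|W)-H(X|W)\lesssim m\alpha_s,\tag{8}$$
$$H(Z|W)-H(X|W)\simeq H(Z|V,W)-H(X|V,W)\simeq m\alpha_d.\tag{9}$$

*Proof.* We use Lemma 7 throughout. We also use the following consequence of $h'(u)\le\log(1/u)$:
$$h(x+y)-h(x)\le y\log\frac e{x+y}.\tag{10}$$

*Proof of (7).* By Lemma 6(a), $(Y,S,\Gamma^s)$ determines $U^s$. Hence $H(U|Y,W)\le H(\Gamma^s|\Gamma)+H(U|U^s)\lesssim0$.

*Proof of (8).* Given $A^s$, the strings $X$ and $Y$ determine each other. Thus
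$$H(Y|W)-H(X|W)=I(A^s;Y,W)\le I(A^s;\omega^s)+H(\Gamma|\Gamma^s).$$
Here $I(A^s;\omega^s)=H(N^s|S,B)-H(N)\le m[h(\sigma+p_s)-h(\sigma)]$. Apply (10).

*Proof of (9).* For $G=W$ or $G=(V,W)$,
$$H(Z|G)-H(X|G)=I(A^d;Z,G)-H(X|Z,A^d,G).$$
The last entropy is at most $\log(m+1)+p_dm$, since it suffices to specify $|X|$ and the deleted bits. As $I(A^d;Z,W)\le I(A^d;Z,V,W)$, it remains to prove
$$I(A^d;Z,V,W)\lesssim m\alpha_d\lesssim I(A^d;Z,W).\tag{11}$$

For the first inequality, $I(A^d;Z,V,W)\le I(A^d;\omega^d)+H(\Gamma|\Gamma^d)$, and
$$I(A^d;\omega^d)=I(A^d;B^d)=H(B^d)-H(B)+H(B|A^d,B^d).$$
The string $B^d$ is i.i.d. with parameter at most $\epsilon+p_d$. So $H(B^d)-H(B)\lesssim m\alpha_d$ by (10).

To bound the remaining term, call the $|Z|+1$ places before, between and after the bits of $Z$ its *gaps*. Each gap corresponds to a possibly empty interval of ones in $B^d$. For every gap except the last, $A^d$ gives the number of channel deletions in that gap. If this number is zero, then $B=B^d$ on the interval. It therefore suffices to specify $B$ on the last interval and on the intervals that contain a channel deletion. Positions of $V$ are deleted independently, so these intervals have expected total length at most $2p_dm+O(1)$. Hence $H(B|A^d,B^d)\lesssim0$.

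For the second inequality in (11), apply Lemma 6 to $\omega^d$. The triple $(Z,S,\Gamma^d)$ determines the pieces of $Z$ and the labels $U^d$. Every channel deletion lies in a gap inside, or at an end of, a piece with $U_b^d\ne\star$. The number $f$ of such gaps satisfies
$$\mathbb Ef\le2(\ell+1)(\epsilon+p_d)m.$$

Let $u$ be the number of channel deletions, with mean $\bar u=(1-\epsilon)p_dm$. The used part of $A^d$ is determined by the allocation of these $u$ deletions to the $f$ gaps. The logarithm of the number of allocations is at most
$$\log\binom{f+u}u\le u\log\frac{e(f+u)}u,$$
and the right side is jointly concave in $(f,u)$. Given the used part, the unused part of $A^d$ has entropy $\epsilon m\,h(p_d)$. By Jensen's inequality,
$$H(A^d|Z,W)\le H(\Gamma^d|\Gamma)+\log(m+1)+\bar u\log\frac{O(\ell)(\epsilon+p_d)}{p_d}+\epsilon m\,h(p_d).$$
Subtract this from $H(A^d)=m\,h(p_d)$, and use $h(p_d)\ge p_d\log(1/p_d)$. We get $I(A^d;Z,W)\gtrsim(1-\epsilon)m\alpha_d$. Since $\epsilon\alpha_d\le p_d$, this proves (11). ∎

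**Theorem 3.** Under the standing assumption, there is a constant $c=c(K)$ such that $\mathcal C$ contains every nonnegative triple with
$$R\le1-L-c\,p_d\log(L/p_d).$$

*Proof.* Choose $\sigma=h^{-1}(R_d/2)<1/8$ and $\epsilon=\min\{\epsilon_0,h^{-1}(R_s/2)\}$. Let $\alpha=\max\{\alpha_s,\alpha_d\}$. We first check that
$$\alpha\le L+O\big(p_d\log(L/p_d)\big).\tag{12}$$
Let $(r,p)$ be $(R_d,p_s)$ or $(R_s,p_d)$, and put $z=h^{-1}(r/2)+p$. Then $r+p\le3h(z)\le3z\log(e/z)$. So $w=\log(1/z)$ satisfies
$$w-\log(3w+5)\le\log\frac1{r+p}\le\frac Lp,$$
which gives $pw\le L+O(p_d\log(L/p_d))$. Together with $\log(1/\epsilon_0)=\Lambda+\log\ell$, this proves (12).

*Evaluating the bounds.* Let $n=\lceil(1-\epsilon)m\rceil$. Each of $Y$ and $Z$ is uniform given its length, so $H(Y)\gtrsim n$ and $H(Z)\gtrsim n$. Lemmas 6 and 8 give
$$
\begin{aligned}
\min\{I(W;Y),I(W;Z)\}&\gtrsim n-m\alpha-H(X|W),\\
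I(U;Y|W)&\gtrsim H(U|W)=H(X|W)-H(X|U,W),\\
I(V;Z|W)&\gtrsim H(X|W)-H(X|V,W),\\
I(U;V|W)&=H(U|W)-H(X|V,W).
\end{aligned}
$$
The last line holds because, given $(V,W)$, the variables $U$ and $X$ determine each other. Also, $X$ is a function of each of $(S,N,B)$, $(U,S,N)$ and $(V,B)$. Therefore
$$H(X|W)\le m\big(h(\sigma)+h(\epsilon)\big),\quad H(X|U,W)\le m\,h(\sigma),\quad H(X|V,W)\le m\,h(\epsilon).$$
We have $m\,h(\sigma)\le nR_d$, $m\,h(\epsilon)\le nR_s$ and $m\alpha/n\le\alpha+O(p_d)$. After division by $n$, the four right sides in Lemma 5 are thus at least
$$\theta-R_s-R_d,\qquad\theta-R_d,\qquad\theta-R_s,\qquad\theta,\tag{13}$$
where $\theta=1-\alpha-O(p_d\log\Lambda)$ does not depend on $m$. By (12) and $\Lambda\le L/p_d$, a large enough $c$ ensures $R<\theta$.

*Fixing the input length.* Truncate $X$, or pad it with zeros, to obtain $\bar X\in\{0,1\}^n$. Let $\bar Y$ and $\bar Z$ be its outputs under the same patterns $A^s$ and $A^d$. They differ from $Y$ and $Z$ only in final segments of expected length $O(\sqrt m)$. So $H(Y|\bar Y)+H(Z|\bar Z)=o(m)$, and (13) holds up to $o(1)$ for the finite-alphabet channel $\bar X\to(\bar Y,\bar Z)$.

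Put $\delta=\log(n+2)/n$, and fix $m$ sufficiently large. Since $R<\theta$, Lemma 5 gives reliable codes over $\nu\to\infty$ uses of this channel, with rates $n(R_0+\delta,R_s,R_d+\delta)$ per use.

*Removing the block boundaries.* These $\nu$ uses are $\nu n$ uses of the actual channel, except that the deletion receiver is told the $\nu$ output lengths. This is the kind of side information used in [16]. Without it, the receiver runs its decoder on each of the at most $(n+1)^\nu$ ways to cut its output. The resulting list contains the transmitted pair with probability tending to one.

Map the actual messages $M_0$ and $M_d$ into the enlarged message sets by independent, uniformly random functions. The transmitted enlarged messages are uniform. The image of any message that was not sent is uniform and independent of the list. So the probability that some such image occurs in the corresponding coordinate of the list is
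$$O\big((n+1)^\nu2^{-\nu n\delta}\big)=O\Big(\Big(\frac{n+1}{n+2}\Big)^{\nu}\Big)\to0.$$
The same argument, with a list of size one, applies at the substitution receiver. Some fixed choice of the two functions therefore gives vanishing average error at rates $(R_0,R_s,R_d)$. ∎

## VI. Capacity Region and Sum Capacity

Call a point of $\mathcal C$ *maximal* if none of its three rates can be increased within $\mathcal C$.

**Corollary 1.** Under the standing assumption, every maximal point of $\mathcal C$ satisfies
$$1-R_0-R_s-R_d=L+O\big(p_d\log(L/p_d)\big).$$
The right side is $(1+o(1))L$ as $p_d\to0$, uniformly over these points.

*Proof.* Theorem 2 gives the lower bound. If the upper bound failed, Theorem 3 would allow $R_0$ to be increased, since $L$ does not depend on $R_0$. Uniformity follows from $L/p_d\ge\Lambda\to\infty$. ∎

**Corollary 2.** Under the standing assumption, the sum capacity is given by (1). This rate is attained, within the stated error, by two private messages of equal rate.

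*Proof.* For the upper bound, use Theorem 2, the inequality $L/p_d\ge\Lambda$, and the fact that $x-c\log x$ is increasing for large $x$. For the lower bound, apply Theorem 3 with $R_0=0$ and $R_s=R_d$ close to $1/2$, where $L=p_d\Lambda$. ∎

Corollary 1 also shows how the single-user losses return near the edges of the region. With only a common message, the loss is $(1+o(1))\max\{h(p_d),h(p_s)\}$. If $R_d$ stays bounded away from zero and $R_s=p_d^\beta$ for a fixed $0<\beta\le1$, the loss is $(\beta+o(1))h(p_d)$. For example, a private message of rate $\sqrt{p_d}$ to the substitution receiver already halves the leading term of the loss.

## VII. Conclusions

For small and comparable error probabilities, we found the leading term of the rate loss throughout the capacity region of the broadcast channel with a deletion receiver and a substitution receiver. Each receiver can read a kind of deliberate error that masks the other's channel errors. This reduces the sum-rate loss from order $p_d\log(1/p_d)$ to $(1+o(1))\,p_d\log\log(1/p_d)$. The remaining loss is forced by the fact that deletions in adjacent runs differ by one substitution.

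The results are asymptotic, and we make no numerical claim for moderate error probabilities. It remains open whether the error term in (1) can be reduced to $O(p_d)$, and how the region behaves when $p_s/p_d$ tends to zero or infinity.
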